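# Markovian relaxation, Fisher information and the optimal speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Dechant showed that a Markov process without explicit time dependence needs a time $\tau\ge\Lambda/v_I(0)$ to cover a Bhattacharyya angle $\Lambda$, where $v_I(0)$ is the square root of the initial temporal Fisher information. We determine how far this bound can be improved. We consider two arbitrary distributions, observed through a fixed and possibly noisy readout of a system that may contain hidden variables, with $v_I(0)$ referring to the complete system. The smallest possible value $\mathcal D$ of $\tau v_I(0)$ is given by a convex variational problem and is attained by uniform drift on a line. For distinct distributions we prove $\Lambda<\mathcal D\le2\Lambda$, with $\mathcal D=2\Lambda=2\pi$ exactly when they are mutually singular. An autonomous classical Markov system thus needs twice the Mandelstam-Tamm time to reach a perfectly distinguishable state. If the distributions describe the complete state, the improvement can be unbounded: moving any positive fraction of the probability into initially empty states, while preserving the shape of the remainder, requires $\tau v_I(0)\ge2\pi$.

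## I. Introduction

A speed limit bounds the duration of a process in terms of the resources that drive it. The prototype is the Mandelstam-Tamm relation [1], by which a quantum system with energy uncertainty $\Delta H$ needs a time $\pi\hbar/(2\Delta H)$ to reach an orthogonal state. Its geometric derivation carries over to classical and stochastic dynamics [2–5]. There, the part of $2\Delta H/\hbar$ is played by the intrinsic speed $v_I(t)=\sqrt{I(t)}$, where $I(t)$ is the Fisher information with respect to time.

Ito and Dechant [6] proved that this speed cannot increase during a Markovian relaxation. They deduced that the preparation of the system fixes a minimal duration,

$$
\tau\,v_I(0)\ge\Lambda,\qquad \Lambda=2\arccos\int\sqrt{dP_0\,dP_\tau}. \tag{1}
$$

Related work bounds the Fisher information by entropy production or dynamical activity, and keeps $\Lambda$ as the measure of distance [7]. This is natural, since $\Lambda$ is the length of the shortest path between the two distributions. It does not follow, however, that a system without external driving can take that path at full speed.

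In this work, we find the best possible right-hand side of Eq. (1) for an observed transformation. Our first main result gives the exact minimal duration when the law of the initial score $\partial_t\ln P$ is known. The minimum is over all time-homogeneous Markov processes and all fixed readouts. Optimizing over scores of given variance yields a quantity $\mathcal D$ that replaces $\Lambda$.

Our second main result is that $\Lambda<\mathcal D\le2\Lambda$ for distinct distributions, and that the constant two is attained. Thus Eq. (1) is never saturated by a nontrivial transformation. When hidden variables are allowed, it can be improved by a factor of up to two, and no further.

Our third main result concerns distributions that describe the complete state. We identify transformations of arbitrarily small angle that cost as much as a complete orthogonalization.

Several ingredients come from statistics. Huber [8] minimized the Fisher information of a location family with prescribed quantiles. His solution contains the constant $2\pi$ for pure translations, and we use his cosine profiles with exponential tails as building blocks. The composition of testing curves, and the correspondence between their flows and log-concave location families, appear in differential privacy [9,10]. We also use Blackwell's comparison theorem [11]. What we add is the optimality of translations among all Markovian relaxations, the sharp comparison with $\Lambda$, and the bound for complete states.

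## II. Speed profile of a relaxation process

By a *relaxation process* we mean an evolution $P_t=P_0K_t$, where $K_t$ is a semigroup of Markov kernels on a standard Borel space. This covers diffusions, jump processes and deterministic flows. We require neither detailed balance nor a steady state. Throughout, we assume that

$$
\lim_{\delta\downarrow0}\frac{P_\delta-P_0}{\delta}=sP_0\ \text{ in total variation},\qquad I(0)=\langle s^2\rangle_0<\infty. \tag{2}
$$

Here $\langle\cdot\rangle_t$ is the average over $P_t$. The function $s$ is the initial score, and it has zero mean. Equation (2) excludes a nonzero initial flux into empty states, for which $I(0)$ is infinite.

The Fisher information records only the variance of $s$. To keep track of its whole law, we define the *speed profile*

$$
h(u)=\max\big\{\langle s\varphi\rangle_0:\ 0\le\varphi\le1,\ \langle\varphi\rangle_0=u\big\},\qquad 0\le u\le1. \tag{3}
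$$

The maximum is reached by placing $\varphi$ on the largest values of $s$, so $h'$ is the decreasing rearrangement of $s$. Hence $h$ is continuous and concave, with

$$
h(0)=h(1)=0,\qquad \int_0^1h'(u)^2\,du=I(0). \tag{4}
$$

We call any continuous concave function with these boundary values and a square-integrable derivative a *profile*.

Now let $0\le\varphi\le1$ be an observable with average $a(t)=\langle\varphi\rangle_t$. Markov kernels contract the total variation, so $a$ is Lipschitz continuous. Since the dynamics is time-homogeneous,

$$
a(t+\delta)-a(t)=\int K_t\varphi\;d(P_\delta-P_0).
$$

The function $K_t\varphi$ takes values in $[0,1]$ and has initial average $a(t)$. By Eqs. (2) and (3), the right derivative of $a$ therefore obeys

$$
\dot a(t)=\langle s\,K_t\varphi\rangle_0\le h\big(a(t)\big). \tag{5}
$$

We divide by $h(a)+\epsilon$, integrate, and let $\epsilon\downarrow0$. Whenever $a(\tau)\ge a(0)$, this gives

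$$
\tau\ge\int_{a(0)}^{a(\tau)}\frac{du}{h(u)}. \tag{6}
$$

The Cramér-Rao bound amounts to $h(u)\le v_I(0)\sqrt{u(1-u)}$. Inserting it into Eq. (6) recovers Eq. (1) for a two-outcome measurement. However, the derivative of $\sqrt{u(1-u)}$ is not square integrable. No preparation with finite Fisher information can therefore saturate the Cramér-Rao bound for all $u$. This is the source of the improvement.

## III. The optimal speed limit

An experiment usually has access to only part of the system. We describe it by a *readout*, which is a fixed Markov kernel $R$ into a standard Borel space of outcomes. Examples are the identity and the projection that discards hidden variables. We say that a process *realizes* $(Q_0,Q_1)$ in time $\tau$ if $P_0R=Q_0$ and $P_\tau R=Q_1$ for some readout. The speed $v_I(0)$ always refers to the complete system.

The distinguishability of the two outcome distributions is described by their testing curve,

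$$
f(u)=\max\Big\{\int\varphi\,dQ_1:\ 0\le\varphi\le1,\ \int\varphi\,dQ_0=u\Big\}. \tag{7}
$$

This curve is continuous and concave, and $f(u)\ge u$. Any such $\varphi$ defines an observable $R\varphi$ of the complete system. Applying Eq. (6) to the maximizers gives

$$
\tau\ge T_h(Q_0,Q_1)\equiv\sup_{0\le u\le1}\int_u^{f(u)}\frac{dw}{h(w)}. \tag{8}
$$

This necessary condition is also sufficient.

**First main result.** *Let $h$ be a nonzero profile. A relaxation process with initial profile $h$ that realizes $(Q_0,Q_1)$ in time $\tau$ exists if and only if $\tau\ge T_h(Q_0,Q_1)$. It can be chosen to be a uniform drift on the real line, with density $\rho(x+t)$.*

The density $\rho$ is determined by the requirement that it equals $h(u)$ at its $u$-quantile. We verify this construction in Appendix A. Thus noise, jumps and additional dimensions give no advantage over rigid translation.

Since $T_{\tau h}=T_h/\tau$, Eq. (4) yields the optimal speed limit in terms of the Fisher information,

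$$
\tau\,v_I(0)\ge\mathcal D(Q_0,Q_1), \tag{9}
$$

$$
\mathcal D^2=\min_h\left\{\int_0^1h'^2\,du:\ \int_u^{f(u)}\frac{dw}{h(w)}\le1\ \text{ for all }u\right\}. \tag{10}
$$

The minimum runs over profiles. Both the objective and the constraints are convex, and the minimum is attained (Appendix A). Consequently, for every pair $(Q_0,Q_1)$, some process and readout give equality in Eq. (9).

## IV. Geometric interpretation

We now compare $\mathcal D$ with the geodesic distance. Let $B=\int\sqrt{dQ_0\,dQ_1}$ be the overlap of the two distributions, so that $\Lambda=2\arccos B$.

**Second main result.** *For any distinct distributions $Q_0$ and $Q_1$,*

$$
\Lambda<\mathcal D\le2\pi\sqrt{1-B}\,\Big(1-\frac B7\Big)\le2\Lambda. \tag{11}
$$

*The equality $\mathcal D=2\Lambda$ holds if and only if the distributions are mutually singular. In that case $\mathcal D=2\pi$.*

The first inequality is proved in Appendix A. The upper bounds follow from an explicit construction in Appendix B, and the value $2\pi$ is obtained in Appendix C. In particular, a relaxation process that reaches a perfectly distinguishable state obeys

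$$
\tau\ge\frac{2\pi}{v_I(0)}, \tag{12}
$$

whereas Eq. (1) gives $\pi/v_I(0)$. The density $2\sin^2(\pi x)$ on $[0,1]$, moving at unit velocity, attains Eq. (12) without any hidden variables.

The comparison with quantum mechanics is direct. A constant Hamiltonian can rotate the wave function $\sqrt{dQ_0}$ into $\sqrt{dQ_1}$ within the plane that they span, with $2\tau\Delta H/\hbar=\Lambda$. By Eq. (11), an autonomous quantum system is strictly faster than every classical relaxation with the same initial Fisher information. For a fixed pair of outcome distributions, its advantage over the best classical relaxation is at most a factor of two.

Equation (9) also supplements the test for hidden variables proposed in Ref. [6]. If the observed variables themselves form a relaxation process, Eq. (9) must hold with their own initial speed. Motion along a geodesic at constant nonzero speed passes the monotonicity test, because its Fisher information is constant. It nevertheless violates Eq. (9), and so it requires hidden variables or external driving.

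## V. Examples

### A. Two outcomes

Suppose that the probability of one of two outcomes rises from $a$ to $b$, where $0\le a<b\le1$. There are unique angles $\theta_0,\theta_1\in(0,\pi/2]$ such that

$$
a=\frac{\cos^2\theta_0\cot\theta_0}{Z},\qquad 1-b=\frac{\cos^2\theta_1\cot\theta_1}{Z}, \tag{13}
$$

where $Z=\theta_0+\theta_1+\cot\theta_0+\cot\theta_1$. Problem (10) reduces to a case of Huber's problem [8], and its solution is

$$
\mathcal D^2=\frac{4(\theta_0+\theta_1)^3}{Z}. \tag{14}
$$

Appendix C gives a short proof. Any observable with values in $[0,1]$ defines a two-outcome readout. Equation (14) is therefore the sharp speed limit for changing the average of such an observable from $a$ to $b$.

For $a=1-b=\epsilon$ with $\epsilon\to0$, we obtain $\mathcal D=2\pi-6(\pi\epsilon)^{1/3}+O(\epsilon^{2/3})$. The improvement thus does not depend on exactly disjoint supports. Raising a probability from $1\%$ to $99\%$ has $\mathcal D\approx4.47$, compared with $\Lambda\approx2.74$.

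### B. Brownian motion

The optimal drift is a limit of Brownian motions under a constant force. Let $\rho_\sigma$ be the convolution of the optimal density with a Gaussian of variance $\sigma^2$. Starting from $\rho_\sigma$, we evolve according to

$$
\partial_tP=\partial_xP+\sigma^3\partial_x^2P.
$$

The Cauchy-Schwarz inequality gives

$$
\int\frac{\rho_\sigma'^2}{\rho_\sigma}\le\int\frac{\rho'^2}{\rho},\qquad \int\frac{\rho_\sigma''^2}{\rho_\sigma}\le\frac2{\sigma^4}.
$$

The initial speed thus exceeds that of the drift by at most $\sqrt2\,\sigma$. As $\sigma\to0$, the initial and final outcome distributions converge in total variation to $Q_0$ and $Q_1$. Overdamped Langevin dynamics therefore approaches equality in Eq. (9), although its entropy production diverges in this limit.

### C. Macroscopic systems

As noted in Ref. [6], Eq. (1) becomes uninformative for $N\gg1$ independent constituents, because $v_I(0)$ grows like $\sqrt N$. Since $\mathcal D\le2\pi$, no bound that uses only $v_I(0)$ and the two outcome distributions can avoid this.

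The profile does avoid it. Suppose that $\langle e^{\lambda s}\rangle_0\le e^{\lambda^2V^2/2}$ for all $\lambda>0$. Jensen's inequality gives $\lambda h(u)/u\le\ln(1/u)+\lambda^2V^2/2$, and hence $h(u)\le Vu\sqrt{2\ln(1/u)}$. For an event whose probability rises from $a$ to $b$, Eq. (6) becomes

$$
\tau V\ge\sqrt{2\ln(1/a)}-\sqrt{2\ln(1/b)}. \tag{15}
$$

Related estimates under exponential integrability are known for deterministic flows [12]. For independent constituents whose scores are bounded in magnitude by $s_{\max}$, we may take $V=s_{\max}\sqrt N$. Bringing an event of probability $e^{-cN}$ to probability $1/2$ then takes a time of at least $\sqrt{2c}/s_{\max}-O(N^{-1/2})$.

## VI. Relaxation without hidden variables

The processes that attain Eq. (9) may change their hidden variables freely. If we prescribe the complete initial and final states, the lower bound remains valid but can be far from optimal.

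We call a pair $(P,P')$ a *depletion* if

$$
P'=\ell P+P_\perp,\qquad 0\le\ell\le1,
$$

where $P_\perp$ is singular with respect to $P$. This means that only initially empty states gain probability.

**Third main result.** *If $(P,P')$ is a depletion, every relaxation process with $P_0=P$ and $P_\tau=P'$ satisfies*

$$
\tau\,v_I(0)\ge2\pi\sqrt{P(\ell<1)}. \tag{16}
$$

*The same bound holds for the limit inferior of $\tau v_I(0)$ along any sequence of relaxation processes whose initial and final states converge to $P$ and $P'$ in total variation.*

The proof is in Appendix D. It rests on the observation that the flux of first exits from the initially occupied region must vanish at every multiple of $\tau$. The system therefore has to contain a clock of that period.

For example, take $P'=(1-b)P+bQ$, with $Q$ singular to $P$. The angle $\Lambda=2\arcsin\sqrt b$ tends to zero with $b$, but Eq. (16) gives $\tau v_I(0)\ge2\pi$ for every $b>0$. Realized through a readout, the same transformation costs at most $2\Lambda$. Hidden variables can thus reduce the cost by an arbitrarily large factor.

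Equation (16) is sharp for every law of $\ell$. To see this, set $\tau=1$ and adjoin a phase $\phi\in[0,1)$ with density $g(\phi)=2\sin^2(\pi\phi)$. Let $G$ consist of the initially empty states and the states with $\ell<1$, so that $P(G)=P'(G)=P(\ell<1)$. We may assume that this number is positive.

Outside $G$, the dynamics is frozen. Inside $G$, the phase rotates at unit velocity, and the system is resampled from $P'(\cdot\,|\,G)$ whenever the phase passes zero. This takes $P\otimes g$ to $P'\otimes g$, which is a depletion with the same $\ell$. The probability of a resampling before time $\delta$ is $O(\delta^3)$. The initial score is therefore $-g'/g$ on $G$ and zero elsewhere, which gives $I(0)=4\pi^2P(\ell<1)$.

## VII. Discussion

The Bhattacharyya angle measures the shortest path between two distributions. A relaxation process has less freedom, because a single preparation must supply the velocity at every later stage. Equation (5) expresses this restriction, and the first main result shows that it is the only restriction on the endpoints of an observed relaxation. Its price is at most a factor of two in time.

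We have not determined the optimal limit for arbitrary pairs of complete states. Nor have we treated a fixed budget of entropy production, for which Ref. [6] gives a refinement of Eq. (1). Equation (9) remains a valid lower bound in both settings.

## References

[1] L. Mandelstam and I. Tamm, J. Phys. (USSR) **9**, 249 (1945).

[2] B. Shanahan, A. Chenu, N. Margolus, and A. del Campo, Phys. Rev. Lett. **120**, 070401 (2018).

[3] M. Okuyama and M. Ohzeki, Phys. Rev. Lett. **120**, 070402 (2018).

[4] S. Ito, Phys. Rev. Lett. **121**, 030605 (2018).

[5] S. B. Nicholson, L. P. García-Pintos, A. del Campo, and J. R. Green, Nat. Phys. **16**, 1211 (2020).

[6] S. Ito and A. Dechant, Phys. Rev. X **10**, 021056 (2020), arXiv:1810.06832.

[7] T. Nishiyama and Y. Hasegawa, *Unified speed limits in classical and quantum dynamics via temporal Fisher information*, arXiv:2504.04790.

[8] P. J. Huber, *Fisher information and spline interpolation*, Ann. Statist. **2**, 1029 (1974).

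[9] J. Dong, A. Roth, and W. J. Su, *Gaussian differential privacy*, J. R. Stat. Soc. B **84**, 3 (2022).

[10] J. Awan and J. Dong, *Log-concave and multivariate canonical noise distributions for differential privacy*, arXiv:2206.04572.

[11] D. Blackwell, *Equivalent comparisons of experiments*, Ann. Math. Statist. **24**, 265 (1953).

[12] A. B. Cruzeiro, J. Funct. Anal. **54**, 193 (1983).

## Appendix A: Optimality of uniform drift

We use Blackwell's theorem for pairs of distributions on standard Borel spaces [11]; see also Ref. [9]. It states that *a Markov kernel taking $P_0$ to $Q_0$ and $P_\tau$ to $Q_1$ exists if and only if the testing curve of $(P_0,P_\tau)$ is everywhere at least that of $(Q_0,Q_1)$.*

*Construction.* A nonzero profile $h$ is positive on $(0,1)$. Define

$$
X(u)=\int_{1/2}^u\frac{dw}{h(w)}.
$$

Let $F$ be the inverse of $X$, extended by $0$ and $1$ beyond any finite endpoints. Then $F$ is a distribution function with continuous density $\rho=h(F)$. Inside the support we have $\rho'=h'(F)\rho$, so $\int|\rho'|=\int_0^1|h'|<\infty$. Hence $\rho$ is absolutely continuous, and the drift $\rho(x+t)$ satisfies Eq. (2) with score $h'(F)$. Because $F$ is uniformly distributed under $\rho$, this score has profile $h$.

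For $0<u<1$, the half-line $(-\infty,X(u)]$ has probability $u$ at time zero and $F(X(u)+\tau)$ at time $\tau$. If $\tau\ge T_h$, the latter is at least $f(u)$. By continuity, the testing curves are ordered at the endpoints as well. Blackwell's theorem supplies the readout, which proves the first main result.

*Existence of a minimizer.* The drift of $2\sin^2(\pi x)$ on $[0,1]$ has $I(0)=4\pi^2$. By Eq. (6), its profile obeys $\int_0^1du/h\le1$, so it is admissible in Eq. (10) for every $f$. A minimizing sequence is bounded in $H^1_0(0,1)$. It therefore has a subsequence that converges weakly and uniformly to a profile. The constraints pass to the limit by Fatou's lemma, and the objective is weakly lower semicontinuous.

*The inequality $\Lambda<\mathcal D$.* Let $Q_0\ne Q_1$, and let $\rho$ be the optimal density for $\tau=1$. The function $\psi=\sqrt\rho$ satisfies $\|\psi'\|_2=\mathcal D/2$. Its translates $\psi(\cdot+t)$, with $0\le t\le1$, thus form a curve of length $\mathcal D/2$ on the unit sphere of $L^2(\mathbb R)$. A readout cannot decrease the overlap, so the endpoints of this curve enclose an angle of at least $\Lambda/2$. Hence $\mathcal D\ge\Lambda$.

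In the case of equality, the curve would be an arc of a great circle, and three distinct translates of $\psi$ would be linearly dependent. The Fourier transform of $\psi$, multiplied by a nonzero exponential polynomial, would then vanish almost everywhere. This forces $\psi=0$, a contradiction.

## Appendix B: The factor of two

Let $p$ and $q$ be densities of $Q_0$ and $Q_1$ with respect to a common measure, and let $\Delta=\int(q-p)_+>0$. The Cauchy-Schwarz inequality gives

$$
B^2\le\int\min(p,q)\int\max(p,q)=1-\Delta^2\le2(1-\Delta). \tag{B1}
$$

We fix the constants

$$
\epsilon=\frac B6,\qquad m=\frac1{1-7\epsilon^3},\qquad \beta=\frac{5m}6,\qquad \tau=m(1-\epsilon).
$$

Since $\epsilon\le1/6$, we have $\beta\le1$. We construct a mixture of drifts that realizes $(Q_0,Q_1)$ in time $\tau$.

*Building blocks.* For $0<\theta\le\pi/2$ and $x\ge0$, define

$$
r_\theta(x)=\begin{cases}2\cos^2(\pi x/m),&x\le m\theta/\pi,\\[2pt] 2\cos^2\theta\;e^{-2(\pi x/m-\theta)\tan\theta},&x>m\theta/\pi,\end{cases}
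$$

where the second line is zero for $\theta=\pi/2$. Since $\ln\cos^2$ is concave, $r_\theta\ge r_{\pi/2}$. Direct integration gives

$$
\int_0^\infty r_\theta=\frac m\pi(\theta+\cot\theta),\qquad \int_0^\infty\frac{r_\theta'^2}{r_\theta}=\frac{4\pi\theta}m. \tag{B2}
$$

For each outcome $y$ with $p(y)\ne q(y)$, put $A=\min(p,q)/|p-q|$, and define $\theta(y)$ by

$$
\theta+\cot\theta=\frac\pi2+\frac{5\pi}6A. \tag{B3}
$$

The solution is unique, because the left-hand side decreases from infinity to $\pi/2$. The block $r_{\theta(y)}$ has mass $m/2+\beta A(y)$. Let $\xi(y)$ be the first point at which $\int_0^\xi r_{\theta(y)}=m/2$. Then $\xi(y)\le m/2$, and the mass beyond $\xi(y)$ is $\beta A(y)$.

*The process.* A state consists of a position $x$ and two frozen labels $y,y'$. The labels are weighted by the probability densities $w_+=(q-p)_+/\Delta$ and $w_-=(p-q)_+/\Delta$. We join two blocks at the origin,

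$$
r_{yy'}(x)=\begin{cases}r_{\theta(y)}(-x),&x\le0,\\ r_{\theta(y')}(x),&x\ge0.\end{cases}
$$

The position drifts to the left at unit velocity, so that the density at time $t$ is

$$
\Delta\,w_+(y)\,w_-(y')\,r_{yy'}(x+t).
$$

Its total mass is at most

$$
m\Delta+\beta(1-\Delta)=m\Big(1-\frac{1-\Delta}6\Big)\le m(1-3\epsilon^2)\le1,
$$

where we used Eq. (B1) and $3\epsilon^2\ge7\epsilon^3$. Any remaining probability is placed on an additional state that does not move.

*Existence of the readout.* Since $\tau-\xi(y)\ge m/2-m\epsilon$, we have

$$
\begin{aligned}
\int_{-\xi(y)}^{-\xi(y)+\tau}r_{yy'}&\ge\frac m2+\int_0^{m/2-m\epsilon}r_{\pi/2}\\
&=m\Big(1-\int_0^\epsilon2\sin^2(\pi w)\,dw\Big)\\
&\ge m\Big(1-\frac{2\pi^2}3\epsilon^3\Big)\ge1.
\end{aligned} \tag{B4}
$$

By symmetry, the same bound holds for the interval $[\xi(y')-\tau,\xi(y')]$.

For $c\ge1$, let $S=\{q>cp\}$ and consider the event $E=\{y\in S,\ x\le-\xi(y)\}$. Its initial probability is $P_0(E)=\beta\int_Sp$. By Eq. (B4), $P_\tau(E)-P_0(E)\ge\int_S(q-p)$. Since $\beta\le1$, it follows that

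$$
P_\tau(E)-cP_0(E)\ge\int(q-cp)_+. \tag{B5}
$$

Next, let $S'=\{p>cq\}$ and $E'=\{y'\in S',\ x\ge\xi(y')-\tau\}$. Now $P_\tau(E')=\beta\int_{S'}q$ and $P_0(E')-P_\tau(E')\ge\int_{S'}(p-q)$. Hence

$$
P_0(E')-cP_\tau(E')\ge\int(p-cq)_+. \tag{B6}
$$

A testing curve is determined by its supporting lines,

$$
\max_u\,[f(u)-cu]=\int(q-cp)_+,\qquad c>0.
$$

For $c<1$, the right-hand side equals $1-c+c\int(p-q/c)_+$. Thus Eqs. (B5) and (B6) cover all slopes and show that the testing curve of $(P_0,P_\tau)$ lies above $f$. By Blackwell's theorem, the process realizes $(Q_0,Q_1)$.

*Fisher information.* Put $\eta=\pi/2-\theta$. The partial fraction expansion of the tangent and the sum $\sum_{k\ \mathrm{odd}}k^{-4}=\pi^4/96$ give

$$
\tan\eta-\eta=\sum_{k\ \mathrm{odd}}\frac{32\eta^3}{k^2\pi^2(k^2\pi^2-4\eta^2)}\le\frac{\pi^2\eta^3}{3(\pi^2-4\eta^2)}\le\frac{5\eta^2}{12\,\theta}.
$$

The last step uses $\pi^2-4\eta^2\ge8\theta\eta$ and $\pi^2<10$. By Eq. (B3), the left-hand side equals $5\pi A/6$. With $z=2\theta/\pi$, we obtain

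$$
A\le\frac{\eta^2}{2\pi\theta}=\frac{(1-z)^2}{4z}.
$$

On the other hand, $A=(1-\alpha)^2/(4\alpha)$ for $\alpha=(\sqrt p-\sqrt q)^2/|p-q|$. The function $(1-z)^2/(4z)$ is decreasing on $(0,1]$, so $z\le\alpha$. Equation (B2) now yields

$$
I(0)=\frac{4\pi}m\int\theta\,|p-q|\le\frac{2\pi^2}m\int(\sqrt p-\sqrt q)^2=\frac{4\pi^2}m(1-B).
$$

In particular, the $x$-derivative of the density is integrable, so the process satisfies Eq. (2). We conclude that

$$
\mathcal D^2\le\tau^2I(0)\le4\pi^2(1-B)\,\frac{(1-\epsilon)^2}{1-7\epsilon^3}.
$$

For $0\le\epsilon\le1/6$, we have

$$
1-\epsilon\le\Big(1-\frac{6\epsilon}7\Big)\Big(1-\frac\epsilon7\Big),\qquad \Big(1-\frac\epsilon7\Big)^2\le1-\frac\epsilon4\le1-7\epsilon^3.
$$

Therefore $\mathcal D\le2\pi\sqrt{1-B}\,(1-B/7)$.

*Comparison with the angle.* Since $\arccos B=2\arcsin\sqrt{(1-B)/2}$, the ratio $\arccos B/\sqrt{1-B}$ is a power series in $1-B$ with positive coefficients. It is therefore convex and lies above its tangent at $B=0$:

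$$
\frac{\arccos B}{\sqrt{1-B}}\ge\frac\pi2\Big[1-\Big(\frac2\pi-\frac12\Big)B\Big].
$$

As $2/\pi-1/2<1/7$, the last inequality in Eq. (11) follows. It is strict for $0<B<1$.

## Appendix C: The two-outcome problem

To solve Eq. (13), we first treat $Z>0$ as a free parameter. The function $\cos^2\theta\cot\theta$ decreases from infinity to zero on $(0,\pi/2]$. Equation (13) thus determines $\theta_0$ and $\theta_1$ as continuous nonincreasing functions of $Z$. The remaining condition is

$$
(b-a)Z=\sum_{i=0,1}(\theta_i+\sin\theta_i\cos\theta_i).
$$

Its right-hand side is positive, bounded and nonincreasing in $Z$, so there is exactly one solution.

Put $k=\theta_0+\theta_1$ and

$$
\rho_*(x)=\frac{2k}Z\cos^2(kx-\theta_0),\qquad 0\le x\le1.
$$

We continue $\rho_*$ on each side by the exponential with matching value and slope, or by zero if the corresponding angle is $\pi/2$. The three pieces have masses $a$, $b-a$ and $1-b$. Under drift, the probability of $x\le0$ therefore rises from $a$ to $b$ in unit time.

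The profile $h_*$ of this drift is $\rho_*$ expressed as a function of its quantile. It is continuously differentiable on $(0,1)$ and linear outside $[a,b]$. On $(a,b)$ it satisfies

$$
-h_*''=\frac{\mu}{h_*^2},\qquad \mu=\frac{4k^3}Z,\qquad \int_a^b\frac{du}{h_*}=1.
$$

Every admissible profile obeys $\int_a^bdu/h\le1$. Integration by parts and the Cauchy-Schwarz inequality give

$$
\int_0^1h'h_*'\,du=\mu\int_a^b\frac h{h_*^2}\,du\ge\mu\,\frac{\big(\int_a^bdu/h_*\big)^2}{\int_a^bdu/h}\ge\mu.
$$

The boundary terms vanish, because $h=O(u^{1/2})$ and $h_*'=O(u^{-1/3})$ near zero, and likewise near one. For $h=h_*$ there is equality, so $\|h_*'\|_2^2=\mu$. A second application of the Cauchy-Schwarz inequality gives $\|h'\|_2^2\ge\mu$, which proves Eq. (14).

For any mutually singular pair, $f\equiv1$. The constraints then reduce to the case $a=0$, $b=1$, in which $k=Z=\pi$ and $\mathcal D=2\pi$.

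## Appendix D: Speed limit for depletion

We prove the statement for sequences, which includes the exact case. We rescale time so that $\tau=1$, and pass to a subsequence along which $v_I(0)$ tends to its limit inferior $v$. We may assume that $v<\infty$. Below, $o(1)$ refers to this sequence, and $P(\varphi)$ denotes $\int\varphi\,dP$.

Choose a set $S$ with $P(S)=1$ and $P_\perp(S)=0$. Fix integers $n\ge2$ and $J\ge1$, and observe the process at the times $k/n$ for $k\ge0$. Let $e_k$ be the probability that the first observation outside $S$ has index $k$. Along a further subsequence, every $e_k$ converges to a limit $y_k^2$ with $y_k\ge0$. Clearly $y_0=0$.

*Smoothness of the exit law.* If the process is started from $P_{1/n}$ instead of $P_0$, the probability of exit index $k$ differs from $e_{k+1}$ by at most $e_0$. The two exit laws are images of $P_0$ and $P_{1/n}$ under the same kernel. By Eqs. (9) and (11), the angle $\Lambda$ between them is at most $v_I(0)/n$. The squared distance between their square roots is $4\sin^2(\Lambda/4)\le\Lambda^2/4$. In the limit, we obtain

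$$
\sum_{k\ge0}(y_{k+1}-y_k)^2\le\frac{v^2}{4n^2}. \tag{D1}
$$

In particular, $y_1\le v/(2n)$.

*Suppression at integer times.* For $k\ge1$, let $\gamma_k(x)$ be the probability of exit index $k$ when starting from $x$. This function vanishes outside $S$. By the Markov property,

$$
e_{k+n}\le P_1(\gamma_k)=P(\ell\gamma_k)+o(1)\le e_k+o(1).
$$

Hence $y_{jn+1}\le y_1$, and $w_k=(y_k-y_1)_+$ vanishes at $k=jn+1$ for every $j\ge0$.

We apply the discrete Wirtinger inequality between consecutive indices of this form. Since the increments of $w$ are no larger in magnitude than those of $y$, Eq. (D1) gives

$$
4\sin^2\!\Big(\frac\pi{2n}\Big)\sum_{k=1}^{Jn}w_k^2\le\frac{v^2}{4n^2}.
$$

Together with $y_k\le w_k+y_1$, this yields

$$
\Big(\sum_{k=1}^{Jn}y_k^2\Big)^{1/2}\le\frac{v}{4n\sin(\pi/2n)}+\frac v2\sqrt{\frac Jn}. \tag{D2}
$$

*Total exit probability.* Let $g_j(x)$ be the probability, starting from $x$, of being in $S$ at all observations up to and including time $j$. These functions vanish outside $S$ and decrease with $j$. As above,

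$$
P(g_{j+1})\le P(\ell g_j)+o(1).
$$

Thus $P\big((1-\ell)g_j\big)\le P(g_j)-P(g_{j+1})+o(1)$. Summing over $0\le j<J$ gives $P\big((1-\ell)g_J\big)\le1/J+o(1)$. The probability of an exit by time $J$ is $P(1-g_J)+o(1)$. For every $\eta>0$, we therefore have

$$
\sum_{k=1}^{Jn}y_k^2\ge P(\ell\le1-\eta)-\frac1{J\eta}. \tag{D3}
$$

Combining Eqs. (D2) and (D3) eliminates the $y_k$. We let first $n\to\infty$, then $J\to\infty$, and finally $\eta\downarrow0$. The result is $v^2\ge4\pi^2P(\ell<1)$, which is Eq. (16).
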